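# Optimal Quadratic-Variation Bounds for Call Options at Every Finite Horizon

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We solve the $n$-period option pricing game of DeMarzo, Kremer and Mansour when the only restriction on a positive stock price is that its squared returns sum to at most $q^2$. For every horizon, strike and budget, the optimal upper bound on a European call is the maximum of an explicit function of one monotone price path. For $q<1$ we give optimal strategies for both players, and the investor's trading rule is the same at every horizon. This yields the exact finite-horizon regret frontier for a stock and a bond. Also for $q<1$, we show that the bounds converge to the closed form those authors conjectured, and we find the exact $1/n$ correction. The relative error of the closed form becomes of order one at log-moneyness of order $n^{1/3}$.

## 1. Introduction

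A trading strategy that never finishes far behind the better of a stock and a bond is also a hedge for a call option. DeMarzo, Kremer and Mansour (2005), henceforth DKM, use this observation to bound option prices without a probabilistic model. They assume that the returns over $n$ periods satisfy $\sum r_j^2\le q^2$, and show that the best bound is the value of a zero-sum game between an investor and an adversary.

For finite $n$, DKM compute this value by numerical dynamic programming over binary trees. For the limit $n\to\infty$, with $q<1$ and no separate cap on single returns, they propose a closed form. They derive it as a lower bound under a differentiability assumption and check it numerically.

In this paper we solve the finite-horizon game itself, again with no separate cap on single returns. Let the strike be one and the stock price be $S$. If $q<1$ and $S\le 1/(1-q^2)$, the optimal bound is

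$$V_n(S,q)=\max_{x_j\ge0,\ \sum x_j^2\le q^2}\Big(S\prod_{j=1}^n(1+x_j)-1\Big)^+\prod_{j=1}^n\frac{q_{j-1}}{q_{j-1}+x_j},\qquad q_j^2=q^2-\sum_{i\le j}x_i^2 .$$

Similar formulas hold for larger $S$ and for $q\ge1$. Thus an optimization over trees with $2^n$ leaves reduces exactly to the choice of $n$ numbers.

For $q<1$ both optimal strategies are simple. The adversary pushes the price in one direction, and in each period he risks a reversal that spends his whole remaining budget. The investor takes the largest position that survives such a reversal. She switches once, to a second explicit hedge, if the state crosses a known curve. The horizon affects only her initial capital.

We then compare $V_n$ with the closed form of DKM. That formula is the correct limit, but at every finite horizon it is strictly too high, except at one stock price. We determine the error to first order, with its constant, for log-moneyness up to $o(\sqrt n)$.

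### 1.1. Illustration

**EXAMPLE 1 (Two periods):** Let $S=0.8$, $q=0.2$ and $n=2$. In the first period the adversary chooses a return $x\ge0$ with probability $0.2/(0.2+x)$, and the return $-0.2$ otherwise. After a rise he spends the rest of his budget on a fair coin. The price is a martingale, and for the relevant values of $x$ the call's expected payoff is

$$\frac{0.2}{0.2+x}\cdot\frac{0.8(1+x)\big(1+\sqrt{0.04-x^2}\big)-1}{2}.$$

The maximum is about $0.013$, near $x=0.13$. Proposition 1 shows that this maximum is enough capital to hedge every admissible path. The investor begins by holding stock worth $1/q=5$ times her wealth. The closed form of DKM asks for about $0.033$.

### 1.2. Literature Review

The game, the link to regret and the limiting formula are due to DKM. Their work was published as DeMarzo, Kremer and Mansour (2006, 2016), and the later article also treats the optimal path-independent strategy. Our references are to the 2005 text. Gofer and Mansour (2011, 2012) obtain bounds for exotic options and lower bounds for at-the-money calls. We know of no earlier solution of the finite-horizon game beyond its dynamic program. That solution and the error estimate are our contribution, and we claim no priority for the limit.

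Abernethy, Frongillo and Wibisono (2012) and Abernethy, Bartlett, Frongillo and Wibisono (2013) study related games whose values converge to the Black-Scholes price. Their assumptions make jumps negligible in the limit, whereas jumps determine the value here. Koolen (2013) finds the finite-horizon regret frontier for two experts with additive losses that are bounded in each period.

The closest mathematical work is by Stolyarov, Vasyunin, Zatitskiy and Zlotnikov (2021). They find sharp bounds on $Ef(M_\infty)$ for martingales whose squared additive increments have a bounded sum, when $f''$ is monotone or rises and then falls. They do not restrict the number of steps. Their two "tangent domains" and their "cup" are the infinite-horizon, additive counterparts of our two regions and our second hedge.

Several ingredients have precedents. Holding a multiple of one's surplus in stock is the portfolio insurance rule of Black and Perold (1992), although our multiple changes with the remaining budget. Extremal models that stop after one jump appear in Hobson and Klimmek (2012). Lemma 1 is a pathwise version of the mean-variance bound of Scarf (1958) and Lo (1987). Our proofs do not rely on results from these papers.

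## 2. Model

There are $n$ periods, a bond with zero interest, and a stock with $S_0=S>0$ and $S_j=S_{j-1}(1+r_j)$. A price path is admissible if $r_j>-1$ and $\sum_j r_j^2\le q^2$. The *remaining budget* is $q_j=(q^2-\sum_{i\le j}r_i^2)^{1/2}$, and $(S_j,q_j)$ is the *state*. An investor with wealth $G_j$ who holds $\Delta_j$ shares has $G_{j+1}=G_j+\Delta_jS_jr_{j+1}$. Borrowing and short sales are unrestricted. Once $q_j=0$ the price is frozen and she stops trading.

**DEFINITION 1.** The optimal bound $V_n(S,q)$ is the infimum of the initial wealths from which some strategy ensures $G_n\ge(S_n-1)^+$ on every admissible path.

This is DKM's $V(S,q^2,m,n)$ when their per-period cap satisfies $m\ge q$. For a strike $K$ the bound is $KV_n(S/K,q)$. **Except in subsection 4.4 and its proof, we assume $0<q<1$.**

We treat calls and puts together. For $\sigma\in\{+1,-1\}$, let $T_n^\sigma$ be the optimal bound for the payoff $(\sigma(S_n-1))^+$. Put-call parity gives

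$$V_n=T_n^{+}=T_n^{-}+S-1. \tag{1}$$

The curve $\Gamma=\{S(1-q^2)=1\}$ separates the two regions

$$R_\sigma=\{(S,q):\ \sigma\,(1-S(1-q^2))\ge0\}.$$

We will price the call in $R_+$ and the put in $R_-$. In $R_\sigma$ we have

$$\sigma\,(1-S(1-\sigma q))\ge \frac{q}{1+\sigma q}>0, \tag{2}$$

so the return $-\sigma q$ leaves the option strictly out of the money.

A *move* $x\in[-q,q]$ means the return $\sigma x$. It leads to the state

$$S[x]=S(1+\sigma x),\qquad q[x]=\sqrt{q^2-x^2}.$$

We drop the superscript $\sigma$ when it is fixed.

## 3. Two Simple Bounds

### 3.1. A strategy for the adversary

**DEFINITION 2.** A *ladder* is a sequence of moves $x_1,\dots,x_n\ge0$ with $\sum x_j^2\le q^2$. Its *value* is

$$J(x)=\Big(\sigma\Big(S\prod_{j=1}^n(1+\sigma x_j)-1\Big)\Big)^+\prod_{j=1}^n\frac{q_{j-1}}{q_{j-1}+x_j}, \tag{3}$$

where a factor with $q_{j-1}=0$ equals one. Shorter sequences are padded with zeros. We write $C_n(S,q)=\max_x J(x)$.

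The maximum exists because $J$ is upper semicontinuous on a compact set. Clearly $C_n$ is nondecreasing in $n$. It is also continuous in $(S,q)$ for $q>0$. Indeed, after substituting $x=q\xi$, the last product in (3) lies in $[0,1]$ and depends only on $\xi$. Both $C_0$ and $C_n(\cdot,0)$ equal the payoff, and

$$C_n(S,q)=\max_{0\le x\le q}\ \frac{q}{q+x}\,C_{n-1}(S[x],q[x]). \tag{4}$$

A ladder defines a random price path. In period $j$ the adversary makes the move $x_j$ with probability $q_{j-1}/(q_{j-1}+x_j)$. Otherwise he makes the move $-q_{j-1}$, which freezes the price. Returns have conditional mean zero, so every strategy has expected final wealth $G_0$. The option's expected payoff is at least $J(x)$. Hence, at every state,

$$C_n\le T_n. \tag{5}$$

### 3.2. A strategy for the investor

Define

$$\kappa(q)=\frac{q^2}{1-q^2},\qquad D(S,q)=\sqrt{(S-1)^2+\kappa(q)},\qquad B(S,q)=\frac{\sigma(S-1)+D(S,q)}2 .$$

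**LEMMA 1.** Suppose the investor has wealth at least $B(S,q)$ and holds

$$\Delta=\frac12\Big(\sigma+\frac{S-1}{D(S,q)}\Big) \tag{6}$$

shares. After any move $x$ her wealth is at least $B(S[x],q[x])$. Consequently $C_n\le T_n\le B$. On $\Gamma$, the one-move ladder $(q)$ has value $B=q/(2(1-\sigma q))$.

Proofs not given in the text are in the Appendix.

## 4. Optimal Bounds

### 4.1. Solution of the game

We show that (5) is an equality in $R_\sigma$. An investor who holds stock worth $\sigma G/q$ has wealth $G(1+x/q)$ after the move $x$. By (4), this keeps her wealth above the ladder value when $x\ge0$. Two difficulties remain: the state may leave $R_\sigma$, and the adversary may move backward. The first lemma shows that leaving $R_\sigma$ gives the investor enough wealth to use (6).

Call a ladder $(x_1,\dots,x_k)$ *regular* if $x_k=q_{k-1}>0$ and its states at dates $0,\dots,k-1$ lie in $R_\sigma$.

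**LEMMA 2.** Let $(S,q)\in R_\sigma$ and $|x|\le q$, and suppose $(S[x],q[x])\notin R_\sigma$. Then some regular ladder from $(S,q)$ with at most two moves has a value $g$ satisfying $g(1+x/q)\ge B(S[x],q[x])$.

**LEMMA 3.** If $(S,q)\in R_\sigma$ and $n\ge1$, then $C_n(S,q)$ is attained by a regular ladder with at most $n$ moves.

The next lemma is the main step. It says that backward moves never help the adversary against this position.

**LEMMA 4.** If $(S,q)\in R_\sigma$, $n\ge1$ and $|x|\le q$, then

$$C_{n-1}(S[x],q[x])\le(1+x/q)\,C_n(S,q).$$

**PROPOSITION 1.** Let $0<q<1$, $n\ge1$ and $(S,q)\in R_\sigma$. Then $T_n^\sigma(S,q)=C_n^\sigma(S,q)$. That is,

$$V_n(S,q)=\begin{cases}C_n^+(S,q)&\text{if } S\le 1/(1-q^2),\\[2pt] C_n^-(S,q)+S-1&\text{if } S\ge 1/(1-q^2).\end{cases}$$

The martingale of a maximizing ladder attains this bound. Starting from wealth $C_n^\sigma(S,q)$, the following rule super-replicates $(\sigma(S_n-1))^+$:

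- Until the state first leaves $R_\sigma$, hold stock worth $\sigma G_j/q_j$.
- From then on, hold the number of shares given by (6) at the current state.

**PROOF:** In the first phase $G_j=G_{j-1}(1+\sigma r_j/q_{j-1})$. By Lemma 4 and induction, $G_j\ge C_{n-j}(S_j,q_j)$ up to and including the first exit from $R_\sigma$. If there is no exit before date $n$, then $G_n$ covers the payoff.

Suppose the first exit occurs at a date $j<n$. Then $G_{j-1}\ge C_2(S_{j-1},q_{j-1})$, so Lemma 2 gives $G_j\ge B(S_j,q_j)$. By Lemma 1 the second phase covers the payoff. Thus $T_n\le C_n$, and subsection 3.1 gives the remaining claims. ♦

### 4.2. Optimal regret

Let $S_0=1$. Following DKM, a strategy that starts with one dollar has an $(\alpha,\beta)$ guarantee if $G_n\ge\max\{\alpha,\beta S_n\}$ on every admissible path. Since $\max\{\alpha,\beta S_n\}=\alpha+\alpha(\beta S_n/\alpha-1)^+$, Proposition 1 identifies all such guarantees and a strategy for each.

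**COROLLARY 1.** Let $0<q<1$, $n\geq1$ and $\alpha,\beta>0$. An $(\alpha,\beta)$ guarantee over $n$ periods exists if and only if

$$\begin{cases}\alpha+\alpha\,C_n^+(\beta/\alpha,q)\le1&\text{when }\alpha\ge(1-q^2)\beta,\\[2pt] \beta+\alpha\,C_n^-(\beta/\alpha,q)\le1&\text{when }\alpha\le(1-q^2)\beta.\end{cases}$$

### 4.3. Comparison to the closed form

For $(S,q)\in R_\sigma$, measure log-moneyness from $\Gamma$ by $y=-\sigma\ln(S(1-q^2))\ge0$. In view of (1), the formula proposed by DKM (their equation (8)) says that $T_n$ tends to

$$T(S,q)=\frac{q}{2(1-\sigma q)}\,e^{-y/q}.$$

Put $w(s)=\dfrac1{1+\sigma q}+\dfrac{s}{q^3}$ and

$$F(y)=\int_0^y\sqrt{w(s)}\,ds=\frac{2q^3}{3}\Big(w(y)^{3/2}-w(0)^{3/2}\Big).$$

**PROPOSITION 2.** Fix $0<q<1$ and $\sigma$, and let $(S,q)\in R_\sigma$.

(i) For every $n\ge1$ we have $T_n\le T$, with equality if and only if $y=0$.

(ii) Let $n\to\infty$, and allow $S$ to depend on $n$ subject to $y>0$ and $y/\sqrt n\to0$. Then

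$$\ln\frac{T(S,q)}{T_n(S,q)}=(1+o(1))\,\frac{F(y)^2}{2n}.$$

For a fixed $S$ off $\Gamma$, the closed form is therefore the limit of $V_n$, and it exceeds $V_n$ by $(1+o(1))\,T\,F(y)^2/(2n)$. Since $F(y)^2\sim4y^3/(9q^3)$ for large $y$, we can also locate the strikes at which the approximation breaks down.

**COROLLARY 2.** Fix $0<q<1$ and $\sigma$. If $y/n^{1/3}\to c\in[0,\infty)$, then $T_n/T\to\exp\big(-2c^3/(9q^3)\big)$.

### 4.4. Large budgets

When $q\ge1$, the worst reversal is limited by the positivity of the price. The formula changes accordingly.

**PROPOSITION 3.** Let $q\ge1$, $S>0$ and $\ell_j=\min\{q_j,1\}$. Then

$$V_n(S,q)=\max_{x_j\ge0,\ \sum x_j^2\le q^2}\Big(S\prod_{j=1}^n(1+x_j)-1\Big)^+\prod_{j=1}^n\frac{\ell_{j-1}}{\ell_{j-1}+x_j}, \tag{7}$$

where a factor with $\ell_{j-1}=0$ equals one.

In this range only the finite-horizon bound is informative. The bound $V_n\le S$ is nondecreasing in $q$, and $T^+(S,q)\to S$ as $q\uparrow1$. So for $q\ge1$ the limit of $V_n$ is the trivial bound $S$. In contrast, (7) gives $V_n\le\big(S-(1+q/\sqrt n)^{-n}\big)^+<S$.

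## 5. Conclusion

Under a quadratic variation budget alone, the optimal bound on a call at any horizon is determined by one monotone price path. Our result expresses the bound as a deterministic maximum, not as an elementary function. It does not solve the game with a binding per-period cap $m<q$. There the adversary cannot spend his budget in one reversal, and our value is only an upper bound.

## 6. Appendix

**PROOF OF LEMMA 1.** The identity

$$D^2=S^2q^2+(1-q^2)\Big(S-\frac1{1-q^2}\Big)^2$$

shows that $D\ge Sq$. Let $|r|\le q$, and let $\kappa',D'$ be the values of $\kappa,D$ after the return $r$. Since also $D\ge|S-1|$, we have $D+rS(S-1)/D\ge0$. Moreover,

$$\Big(D+\frac{rS(S-1)}D\Big)^2-D'^2=\kappa-\kappa'-\frac{r^2S^2\kappa}{D^2}\ge\frac{r^2}{(1-q^2)(1-q^2+r^2)}-\frac{r^2}{1-q^2}\ge0 .$$

Hence $D'\le D+rS(S-1)/D$, which is the first claim. As $B$ dominates the payoff, $T_n\le B$.

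On $\Gamma$ we have $S-1=\kappa$ and $D=q/(1-q^2)$, so $B=q/(2(1-\sigma q))$. This equals $\sigma(S(1+\sigma q)-1)/2$, the value of the ladder $(q)$. ♦

**PROOF OF LEMMA 2.** For a wealth $G$ at a state $(S,q)$, put $H=G-\sigma(S-1)$. The inequality $G\ge B$ says that $G+H\ge D$. Therefore

$$G\ge B(S,q)\iff G\ge0,\quad H\ge0,\quad 4GH\ge\kappa(q). \tag{8}$$

We will choose $g$ at least as large as the value of the regular ladder $(q)$. The functions $G(t)=g(1+t/q)$ and $H(t)=G(t)-\sigma(S[t]-1)$ are affine in $t$, and this choice ensures $H(q)\ge0$.

*Case $x>0$.* By continuity, some move $x_0\in[0,x)$ leads to $\Gamma$. Let $g$ be the larger of the values of the regular ladders $(q)$ and $(x_0,q[x_0])$. By the last claim of Lemma 1, $G(x_0)\ge B(S[x_0],q[x_0])>0$. Apply (8) and divide by $q+x_0$. This shows that

$$\frac{4g}{q}\,H(t)\ge\frac{q-t}{1-q^2+x_0^2}$$

holds at $t=x_0$. It also holds at $t=q$. Both sides are affine, so it holds at $t=x$. Hence $H(x)\ge0$ and

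$$4G(x)H(x)\ge\frac{q^2-x^2}{1-q^2+x_0^2}\ge\kappa(q[x]).$$

Now (8) gives the claim.

*Case $x<0$.* If $\sigma=-1$, such a move increases $S(1-q^2)$ and cannot leave $R_-$. So $\sigma=+1$. Let $g$ be the value of $(q)$, and put $p=q[x]$. By (2), $H(-q)\ge q/(1+q)$. Interpolating between $-q$ and $q$ gives

$$H(x)\ge\frac{q}{2(1+q)}\ge\frac p{2(1+p)}.$$

The new state is outside $R_+$, so $S[x]-1>\kappa(p)$. Thus $G(x)=H(x)+S[x]-1\ge p/(2(1-p))$. It follows that $4G(x)H(x)\ge\kappa(p)$, and (8) applies. ♦

**PROOF OF LEMMA 3.** We use induction on $n$. For $n=1$,

$$J(x)=\frac{q\,(\sigma(S-1)+Sx)^+}{q+x}.$$

By (2), $Sq-\sigma(S-1)>0$. So $J$ is nondecreasing and $x=q$ is optimal.

For $n\ge2$, let $x$ attain the maximum in (4). If $x=q$, the ladder $(q)$ is optimal. If $x<q$ and the new state is in $R_\sigma$, follow $x$ by the regular ladder given by the induction hypothesis. Otherwise the regular ladder of Lemma 2 has value

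$$g\ge\frac q{q+x}B(S[x],q[x])\ge\frac q{q+x}C_{n-1}(S[x],q[x])=C_n(S,q),$$

so it is optimal. ♦

**PROOF OF LEMMA 4.** For $x\ge0$ the claim follows from (4). For $n=1$ it follows from convexity of the payoff, which vanishes at $x=-q$ and is at most $2C_1$ at $x=q$. So let $n\ge2$, and define

$$\varphi(\rho)=\frac{C_{n-1}(S[-\rho],q[\rho])}{q-\rho},\qquad 0\le\rho<q .$$

By (2), the numerator vanishes for $\rho$ equal or close to $q$, because $n-1$ moves of size at most $q[\rho]$ cannot then reach the strike. This settles $x=-q$ and shows that the continuous function $\varphi$ attains its maximum.

Suppose the maximum exceeds $C_n(S,q)/q$. Since $C_{n-1}\le C_n$, it is attained at some $\rho\in(0,q)$. Put $S'=S(1-\sigma\rho)$ and $p=q[\rho]$, so that $p^2+\rho^2=q^2$. Lemma 2 and the bound $C_{n-1}\le B$ imply $(S',p)\in R_\sigma$. By Lemma 3, $C_{n-1}(S',p)>0$ is attained by a regular ladder $(x_1,\dots,x_k)$. Define

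$$Z=S'\prod_j(1+\sigma x_j),\qquad u=\sigma\Big(1-\frac1Z\Big),\qquad A=\sum_j\frac{x_j}{1+\sigma x_j}.$$

The ladder has positive value, so $u>0$. The state before its last move is $(Z/(1+\sigma x_k),x_k)$. This state lies in $R_\sigma$, which means $\sigma(1-Z(1-\sigma x_k))\ge0$. Dividing by $Z$, we obtain

$$0<u\le x_k\le p. \tag{9}$$

Now vary $\rho$, and scale the ladder in proportion to $p=q[\rho]$. The probability factor in (3) does not change. The value of the scaled ladder divided by $q-\rho$ is at most $\varphi$, with equality at the maximizer. Its logarithmic derivative must therefore vanish there. That derivative is

$$-\frac1u\Big(\frac1{1-\sigma\rho}+\frac{\rho A}{p^2}\Big)+\frac1{q-\rho}=-\frac{E}{up^2},\qquad E=\frac{p^2}{1-\sigma\rho}+\rho A-(q+\rho)u .$$

We reach a contradiction by showing that $E>0$.

*Case $\sigma=-1$.* The function $f(x)=x/(1-x)+\ln(1-x)$ is nonnegative and increasing on $[0,1)$. Using (9) and $Z=1/(1+u)$,

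$$A=\sum_jf(x_j)+\ln\frac{S'}Z\ge f(u)+\ln\big(S'(1+u)\big)=\frac u{1-u}+\ln\big(S'(1-u^2)\big).$$

Since $S\ge1/(1-q^2)$ and $(1-\rho^2)(1-p^2)\ge1-q^2$,

$$S'(1-u^2)\ge\frac{(1+\rho)(1-p^2)}{1-q^2}\ge\frac1{1-\rho}.$$

Hence $A\ge u+u^2+\rho$, and

$$E\ge(1-\rho)p^2+\rho u^2+\rho^2-qu=q(q-u)-\rho(p+u)(p-u).$$

This is positive because $\rho(p+u)\le2\rho p\le q^2<q$ and $0\le p-u<q-u$.

*Case $\sigma=+1$.* We have two lower bounds on $A$:

$$A\ge\frac u{1+u},\qquad A\ge1-\prod_j\frac1{1+x_j}=1-S'(1-u). \tag{10}$$

Put $t=p^2/(1-\rho)$, so that $t=p^2+\rho t$.

Suppose first that $t\ge1$. We use the first bound in (10), together with $qu\le qp\le p^2+\rho^2/2$. This gives

$$E\ge t-qu-\frac{\rho u^2}{1+u}\ge(p^2+\rho)-\Big(p^2+\frac{\rho^2}2\Big)-\frac\rho2>0 .$$

Now suppose $t<1$. Since $1-q^2=(1-\rho)(1+\rho-t)$, we have $S'\le1/(1+\rho-t)$. The second bound in (10) gives

$$E\ge e(u):=t-qu+\rho(1-u)\frac{\rho-t}{1+\rho-t}.$$

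The function $e$ is affine, so by (9) it suffices to show that $e(0)>0$ and $e(p)>0$. First,

$$e(0)=\frac{t(1-t)+\rho^2}{1+\rho-t}>0 .$$

Next let $c=(1-p)/(1+\rho-t)$. Then $0<c<1$, because $t-\rho<t-\rho t=p^2<p$. Using $q-p=\rho^2/(q+p)$, we get

$$\frac{e(p)}\rho=(1-c)t+c\rho-\frac{\rho p}{q+p}.$$

If $t\ge\rho/2$, this is positive because $p/(q+p)<1/2$. If $t<\rho/2$, then $p^2<\rho(1-\rho)/2\le1/8$, and so

$$p(q+p+\rho)\le\frac{1+\sqrt2}{\sqrt8}\,q<q .$$

This inequality rearranges to $(1-p)/(1+\rho)>p/(q+p)$. Hence $c>p/(q+p)$, and again $e(p)>0$. ♦

**PROOF OF PROPOSITION 2.** We first measure how much each move of a ladder loses relative to $T$. For $0\le x<a\le q$ and $b=\sqrt{a^2-x^2}$, define

$$h(a,x)=\sigma\ln\Big[(1+\sigma x)\frac{1-b^2}{1-a^2}\Big],\qquad d(a,x)=\ln\frac{a+x}b-\ln\frac{1-\sigma a}{1-\sigma b}-\frac{h(a,x)}a .$$

Along a regular ladder with $k$ moves, let $y_j\ge0$ be the log-moneyness at date $j<k$. Then $y_{j-1}-y_j=h(q_{j-1},x_j)$.

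**LEMMA 5.** For a regular ladder with value $J>0$,

$$\ln\frac TJ=\sum_{j=1}^{k-1}d_j+d_*,\qquad d_j=d(q_{j-1},x_j)+y_j\Big(\frac1{q_j}-\frac1{q_{j-1}}\Big),$$

where $d_*=0$ if $y_{k-1}=0$, and

$$d_j\ge\tfrac18(1+y_j)\,q_{j-1}x_j^2,\qquad d_*\ge\tfrac12(1-q)^2y_{k-1}^2. \tag{11}$$

*Proof.* Substitution shows that

$$d_j=\ln\frac{(1+x_j/q_{j-1})\,T(S_{j-1},q_{j-1})}{T(S_j,q_j)}.$$

The sum therefore telescopes. What remains, $d_*$, is the logarithm of the ratio of $T(S_{k-1},q_{k-1})$ to the value of the one-move ladder from that state.

To bound $d_j$, first let $\sigma=+1$. Since $a\ge b$,

$$\frac ax\,\partial_xd=\frac x{b^2}+\frac1{1+x}+\frac a{b(1-b)}-\frac2{1-b^2}\ge\frac x{b^2}+\frac1{1+x}-\frac1{1+b}.$$

For $\sigma=-1$, the inequality $(1-x^2)(1-b^2)\ge1-a^2$ gives $h\le\ln(1+x)$. Let $\tilde d\le d$ be the function obtained by replacing $h$ with $\ln(1+x)$. Since $a\le b+x$,

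$$\frac ax\,\partial_x\tilde d=\frac x{b^2}+\frac1{1+x}-\frac a{b(1+b)}\ge\frac x{b^2(1+b)}+\frac1{1+x}-\frac1{1+b}.$$

In both cases the right side is at least

$$\frac1{1+x}-\frac{1-x}{1+b}=\frac{b+x^2}{(1+x)(1+b)}\ge\frac{a^2}4 .$$

Both $d$ and $\tilde d$ vanish at $x=0$, so $d(a,x)\ge ax^2/8$. Also $1/b-1/a\ge x^2/(2a^3)\ge ax^2/8$. This proves the first bound in (11).

For the last move put $a=q_{k-1}$, $\eta=y_{k-1}$ and $v=\sigma(1-e^{-\sigma\eta})$. The one-move ladder has value $(a-v)/(2(1-\sigma a))$. Thus $0\le v<a$ and

$$d_*=-\frac\eta a-\ln\Big(1-\frac va\Big).$$

We have $dv/d\eta=1-\sigma v\ge1-q$, so $v\ge(1-q)\eta$. Therefore

$$\partial_\eta d_*=\frac{(1-\sigma a)v}{a(a-v)}\ge(1-q)^2\eta .$$

Integrating from $\eta=0$ gives the second bound. ♦

We now prove part (i). If $y=0$, it follows from Lemma 1. If $y>0$ and $T_n=0$, it is trivial. Otherwise apply Lemma 5 to an optimal regular ladder, which exists by Lemma 3 and Proposition 1. Either some $x_j$ with $j<k$ is positive, or $y_{k-1}=y>0$. In both cases (11) gives $T_n<T$.

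For part (ii), Taylor expansion at $x=0$ gives, uniformly for $a\in[q/2,q]$,

$$h(a,x)=x+O(x^2),\qquad d(a,x)=\frac{x^2}{2(1+\sigma a)}+O(x^3),\qquad \frac1b-\frac1a=\frac{x^2}{2a^3}+O(x^4).$$

Consider moves with $x_j\to0$ and $q_{j-1}\to q$. For these, $d_j=(1+o(1))\,w(y_j)x_j^2/2$. Since $w'/w$ is bounded on $[0,\infty)$, it follows that

$$d_j=(1+o(1))\,\tfrac12\big(F(y_{j-1})-F(y_j)\big)^2, \tag{12}$$

uniformly in $y_j\ge0$. Write $L_n=\ln(T/T_n)$.

*Upper estimate.* For $0\le j\le n-1$, choose $y_j$ so that $F(y_j)=(1-\frac j{n-1})F(y)$, and put $h_j=y_{j-1}-y_j$. The Cauchy-Schwarz inequality on each interval $[y_j,y_{j-1}]$ gives

$$\sum_jh_j^2\le\frac{F(y)}{n-1}\int_0^y\frac{ds}{\sqrt{w(s)}}\le\frac{2y^2}{n-1}\to0 .$$

Here we used that $F(y)\le y\sqrt{w(y)}$ and that the integral is at most $2y/\sqrt{w(y)}$.

Let $n$ be large. As long as $q_{j-1}\ge q/2$, the equation $h(q_{j-1},x_j)=h_j$ has a solution $x_j\in[0,2h_j]$. The squares of these moves sum to $o(1)$. By induction the construction therefore continues to $j=n-1$, with $q_j\to q$ uniformly. Finish with $x_n=q_{n-1}$. This ladder is regular, has positive value, and has $d_*=0$. By (12),

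$$L_n\le(1+o(1))\,\frac{F(y)^2}{2n}.$$

In particular $L_n=O(y^2(1+y)/n)$, so

$$L_n=o(1+y)\qquad\text{and}\qquad L_n=o(y^2). \tag{13}$$

*Lower estimate.* Take an optimal regular ladder with $k\le n$ moves, and fix $\varepsilon\in(0,1)$. Let $l\le k-1$ be the largest index such that $y_0,\dots,y_l\ge\varepsilon y$. By (11) and (13),

$$q^3-q_l^3\le\frac32\sum_{j\le l}q_{j-1}x_j^2\le\frac{12L_n}{1+\varepsilon y}\to0 .$$

Hence $q_l\to q$ and $\sum_{j\le l}x_j^2\to0$. So (12) holds uniformly for $j\le l$.

By (11) and (13), $y_{k-1}=o(y)$. For large $n$ we therefore have $l<k-1$ and $y_{l+1}<\varepsilon y$. Also $x_{l+1}^2\le8L_n/q_l=o(y^2)$. On the whole domain of $h$ we have $|h(a,x)|\le Mx$, with $M$ depending only on $q$. Thus $y_l\le(\varepsilon+o(1))y$. Since $F$ is increasing and convex with $F(0)=0$, this gives $F(y_l)\le(\varepsilon+o(1))F(y)$.

All terms in Lemma 5 are nonnegative. So (12) and the Cauchy-Schwarz inequality yield

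$$L_n\ge(1-o(1))\,\frac{(F(y)-F(y_l))^2}{2n}\ge\big((1-\varepsilon)^2-o(1)\big)\frac{F(y)^2}{2n}.$$

Letting $\varepsilon\downarrow0$ completes the proof. ♦

**PROOF OF PROPOSITION 3.** Take $\sigma=+1$ and write $C_n$ for the right side of (7). For budgets below one this agrees with Definition 2. For $q\ge1$ it satisfies (4) with $1/(1+x)$ in place of $q/(q+x)$, and the state lies in $R_+$.

For the lower bound, use the martingale of subsection 3.1, but with the reversal $-1+\varepsilon$ whenever $q_{j-1}\ge1$. Adjust the probabilities to keep the mean zero, and hold the price constant after a reversal. Letting $\varepsilon\downarrow0$ gives $V_n\ge C_n$.

We show by induction on $n$ that the wealth $g=C_n(S,q)$ suffices. The case $n=0$ is trivial. For $n\ge1$, invest all of $g$ in the stock, so that wealth after the return $r$ is $g(1+r)$.

If $r\le0$, note that $((1+r)s-1)^+\le(1+r)(s-1)^+$ for every $s>0$. Hence the $(n-1)$-period hedge from $(S,q)$, scaled by $1+r$, covers the option. It costs $(1+r)C_{n-1}(S,q)\le g(1+r)$.

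If $r>0$, the recursion gives $g(1+r)\ge C_{n-1}(S[r],q[r])$. This suffices if $n=1$ or $q[r]=0$. It also suffices if the new state is in $R_+$, by the induction hypothesis or by Proposition 1.

In the remaining case $n\ge2$, and some move $x_0\in(0,r)$ leads to $\Gamma$. Then $0<q[x_0]<1$. Put

$$G(t)=g(1+t),\qquad H(t)=G(t)-S[t]+1,\qquad c(t)=\frac{q+t}{(1+t)(1-q^2+t^2)}.$$

The recursion and Lemma 1 give $H(q)\ge0$ and $G(x_0)\ge B(S[x_0],q[x_0])>0$. By (8), the affine inequality $4gH(t)\ge(q-t)c(x_0)$ holds at $t=x_0$. It also holds at $t=q$, and hence at $t=r$. Since $q\ge1$, the function $c$ is positive and decreasing on $[x_0,q]$. Therefore $H(r)\ge0$ and

$$4G(r)H(r)\ge(1+r)(q-r)\,c(r)=\kappa(q[r]).$$

By (8) and Lemma 1, the wealth $G(r)$ suffices. ♦
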